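\documentclass[11pt,leqno,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\renewcommand{\thecorollary}{\thetheorem\alph{corollary}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{_{\mathrm{o}}}
\begin{document}

\begin{center}
{\LARGE\bf Low rank approximation of polynomials\\[1mm] by the pigeonhole principle}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{3mm}

\noindent
{\small{\bf Abstract.}
A theorem of Schrijver says that a $d$-homogeneous polynomial $p$ of Bombieri
norm 1 has an approximation $q$ of bounded rank $r(q)$ such that $p-q$ has norm at
most $\varepsilon$ on every subspace of dimension $r(q)$.
Here $r$ is any monotone rank function, and the bound depends on $d$,
$\varepsilon$, and $r$ only.
The original proof rests on the compactness of an orbit space of the unit ball in
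Hilbert space.
We give a proof of a dozen lines from the pigeonhole principle and Pythagoras' theorem.
It yields an explicit bound, and it needs only that $r$ is orthogonally invariant.

The same argument shows that, in suitable orthonormal coordinates, $p$ is
$\varepsilon$-concentrated on at most $3^{d^{d!/\varepsilon}}$ variables.}

\section{Introduction}

Fix $d\in\N$.
Let $P_n$ be the space of $d$-homogeneous polynomials in $\R[x_1,\ldots,x_n]$, and
let $P:=\bigcup_nP_n$.
A function $r:P\to\N$ is {\em invariant} if $r(p\circ\varphi)=r(p)$ whenever
$p\in P_n$ and $\varphi$ is an orthogonal transformation of $\R^n$.
It is {\em monotone} if, in addition, substituting 0 for variables never raises it.
The main examples are the {\em rank} (the least number of products of linear forms
with sum $p$), the Waring rank, and nondecreasing functions of these.

Each $p\in P_n$ equals $\langle T,x^{\otimes d}\rangle$ for a unique symmetric
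tensor $T$.
The {\em Bombieri norm} $\|p\|$ is the Euclidean norm of $T$.
So it comes from an inner product and is orthogonally invariant.
By a {\em subspace} we mean a finite-dimensional subspace of $\bigcup_n\R^n$.
If $\pi_V$ is the orthogonal projection onto a subspace $V$, put
\begin{equation}
p_V:=p\circ\pi_V\qquad\text{and}\qquad\|p\|_{(k)}:=\sup_{\dim V\leq k}\|p_V\|.
\end{equation}
For $k=1$ this is the {\em operator norm} $\|p\|\op$, the maximum of $|p|$ on the
unit sphere.

Fernandez de la Vega, Kannan, Karpinski, and Vempala \cite{FKKV} approximated $p$
in the operator norm, with error $\varepsilon\|p\|$, by a polynomial of rank at most
$\varepsilon^{-2}$.
Schrijver \cite[Theorem 1]{S} strengthened this, apart from the bound, to the following
statement for monotone $r$:
\begin{equation}\label{claim}
\parbox{0.85\textwidth}{given $\varepsilon>0$, there is a $k$ such that every
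$p\in P$ admits a $q\in P$ with $r(q)\leq k$ and
$\|p-q\|_{(r(q))}\leq\varepsilon\|p\|$.}
\end{equation}
The proof in \cite{S} normalizes to $\|p\|=1$.
This is harmless if $r$ is unchanged by scaling, as in the examples above.
For general monotone $r$ the normalization has to be part of the statement.\footnote{Let
$d\geq1$, $\varepsilon<1$, and $r(q):=1+\lceil\|q\|\rceil$, which is monotone.
If $p=tx_1^d$ and $r(q)\leq k$, then $\|p-q\|_{(r(q))}\geq\|p-q\|\op\geq t-k$,
and this exceeds $\varepsilon\|p\|$ for large $t$.}
We prove the normalized statement for all invariant $r$ (Theorem \ref{main}).
Statement \eqref{claim} itself follows at once (Corollary \ref{scaled}), for every
monotone $r$ for which it is true and not trivial (Theorem \ref{exact}).

The argument in \cite{S} completes $P$ to a Hilbert space, compares $\|.\|_{(k)}$
with $\|.\|\op$, and takes a finite subcover in an orbit space that is compact by a
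theorem of Regts and Schrijver \cite{RS}.
That theorem in turn uses a weak regularity lemma, the weak compactness of the unit
ball, and the completeness of quotient metrics.
The abstract versions in \cite{S2} and \cite{R} also go through compact orbit spaces.
None of these tools is needed below.

Our pigeonhole step is the energy increment argument known from Szemer\'edi's
regularity lemma, close to the form given by Lov\'asz and Szegedy
\cite[Lemma 4.1]{LS}; see \cite{S3} for the role of Pythagoras' theorem in it.
Bodwin and Le \cite[Theorem 3]{BL} use a greedy form of it to prove the analogue of
\eqref{claim} for matrices and functions of the matrix rank.
Such arguments bound the number of summands of the approximation, which need not
bound an arbitrary invariant $r$.
We deal with this by fixing finitely many candidates for $q$ in each dimension
beforehand, and letting their $r$-values determine the next dimension.

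\section{Approximation on low-dimensional subspaces}

On tensors, the map $p\mapsto p_V$ is $\pi_V^{\otimes d}$, which is self-adjoint and
idempotent.
So it is an orthogonal projection of $P$; for $V=\R^m$ its image is $P_m$.
If $V\subseteq W$, then $(p_W)_V=p_V$, and hence $\|p_V\|\leq\|p_W\|$.

\begin{theorem}\label{main}
Let $r:P\to\N$ be invariant and let $\varepsilon>0$.
Then there is a $k$ such that every $p\in P$ with $\|p\|\leq1$ admits a $q\in P$
with $r(q)\leq k$ and $\|p-q\|_{(r(q))}\leq\varepsilon$.
\end{theorem}

\begin{proof}
Put $\delta:=\varepsilon^2/2$.
For each $m$, fix a finite set $Q_m\subseteq P_m$ such that each element of the unit
ball of $P_m$ is within distance $\sqrt{\delta}$ of $Q_m$ (round the coefficients to
a fine grid).
Define
\begin{equation}\label{rec}
m_0:=0,\qquad m_{i+1}:=m_i+\max_{q\in Q_{m_i}}r(q),\qquad
k:=m_{\lfloor1/\delta\rfloor+1}.
\end{equation}

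Let $\|p\|\leq1$.
The numbers $\|p\|_{(m_i)}^2$ all lie in $[0,1]$, so
$\|p\|_{(m_{i+1})}^2<\|p\|_{(m_i)}^2+\delta$ for some $i\leq1/\delta$.
Hence there is a subspace $U$ with $\dim U\leq m_i$ and
\begin{equation}\label{gap}
\|p_W\|^2-\|p_U\|^2<\delta\quad\text{for each subspace $W$ with }\dim W\leq m_{i+1}.
\end{equation}
Enlarging $U$ and applying an orthogonal transformation, we can assume $U=\R^{m_i}$,
as $r$ and all norms are invariant.
Choose $q\in Q_{m_i}$ with $\|p_U-q\|^2\leq\delta$.
Then $r(q)\leq m_{i+1}-m_i\leq k$.

Consider any subspace $V$ with $\dim V\leq r(q)$, and let $W:=U+V$.
Then $\dim W\leq m_{i+1}$ and $q_W=q$.
Moreover, $p_W-p_U=p_W-(p_W)_U$ is orthogonal to $P_{m_i}$, which contains $p_U$ and $q$.
So Pythagoras' theorem and \eqref{gap} give
\[
\|(p-q)_V\|^2\leq\|p_W-q\|^2=\|p_W\|^2-\|p_U\|^2+\|p_U-q\|^2<2\delta=\varepsilon^2.
\qedhere
\]
\end{proof}

The bound \eqref{rec} is explicit.
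For instance, let $r(q)=f(\operatorname{rank}(q))$ with $f$ nondecreasing.
As the elements of $P_m$ have rank at most $m^d$, one may take for $k$ the result of
applying $m\mapsto m+f(m^d)$ to 0 a total of $\lfloor2/\varepsilon^2\rfloor+1$ times.

Polynomials of other norms are handled by scaling.

\begin{corollary}\label{scaled}
Let $r:P\to\N$ be invariant, and let $\emptyset\neq S\subseteq[0,\infty)$ be such that
$\bar r(q):=\sup_{t\in S}r(tq)$ is finite for each $q\in P$.
Then \eqref{claim} holds for the polynomials $p$ with $\|p\|\in S$.
In particular, it holds for all $p\in P$ if $r$ is bounded on each ray
$\{tq\mid t\geq0\}$.
\end{corollary}

\begin{proof}
Take $k$ from Theorem \ref{main} for the invariant function $\bar r$.
Write $p=tp'$ with $t:=\|p\|\in S$ and $\|p'\|\leq1$.
Let $q'$ be the approximation of $p'$ given by the theorem, and let $q:=tq'$.
Then $r(q)\leq\bar r(q')\leq k$ and
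$\|p-q\|_{(r(q))}\leq t\|p'-q'\|_{(\bar r(q'))}\leq\varepsilon\|p\|$.
\end{proof}

\section{A bound for $\varepsilon$-concentration}

For $p\in P_n$ and $k\leq n$, expand $p=\sum_{\alpha\in\N^k}x^{\alpha}p_{\alpha}$,
where $x^{\alpha}:=x_1^{\alpha_1}\cdots x_k^{\alpha_k}$ and where
$p_{\alpha}\in\R[x_{k+1},\ldots,x_n]$ is homogeneous of degree $d-|\alpha|$.
Following \cite{S}, $p$ is {\em $\varepsilon$-concentrated on the first $k$
variables} if
\begin{equation}
\sum_{|\alpha|<d}\|p_{\alpha}\|\op^2\leq\varepsilon\|p\|^2.
\end{equation}
Schrijver \cite[Corollary 1a]{S} deduced from \eqref{claim} that this can be achieved
in suitable coordinates, with $k$ bounded by some function of $d$ and $\varepsilon$.
Using \eqref{gap} directly gives an explicit function.

\begin{theorem}\label{conc}
Let $d\geq1$ and $\varepsilon>0$.
After an orthogonal transformation of $\R^n$, any $p\in P_n$ is
$\varepsilon$-concentrated on the first $k$ variables for some
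$k\leq3^{d^{d!/\varepsilon}}$.
\end{theorem}

\begin{proof}
We can assume $\|p\|=1$, and also $d\geq2$, since a linear form can be transformed
to a multiple of $x_1$.
Put $\delta:=\varepsilon/d!$ and $m_i:=3^{d^i}$.
Repeat the pigeonhole step, with all suprema taken over subspaces of $\R^n$.
It gives an $i\leq1/\delta$ and a subspace $U\subseteq\R^n$ of dimension $k\leq m_i$
such that \eqref{gap} holds for the subspaces $W$ of $\R^n$.
We can assume $U=\R^k$, and $k<n$, as otherwise there is nothing to prove.

For $|\alpha|<d$, let $z_{\alpha}$ be a unit vector in $\R^n\cap U^{\perp}$ with
$|p_{\alpha}(z_{\alpha})|=\|p_{\alpha}\|\op$.
Let $Z$ be the span of the $z_{\alpha}$, and let $W:=U+Z$.
Then
\[
\dim W\leq m_i+(1+m_i+\cdots+m_i^{d-1})\leq3m_i^{d-1}\leq m_{i+1}.
\]
We have $p_W-p_U=\sum_{|\alpha|<d}x^{\alpha}(p_{\alpha})_Z$ and
$\|(p_{\alpha})_Z\|\geq|p_{\alpha}(z_{\alpha})|$.
Distinct monomials are orthogonal, and a monomial $x^{\gamma}$ has squared norm
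$\gamma!/|\gamma|!$, where $\gamma!:=\prod_j\gamma_j!$.
Therefore
\[
\frac{\varepsilon}{d!}>\|p_W-p_U\|^2
=\sum_{|\alpha|<d}\frac{\alpha!\,(d-|\alpha|)!}{d!}\,\|(p_{\alpha})_Z\|^2
\geq\frac{1}{d!}\sum_{|\alpha|<d}\|p_{\alpha}\|\op^2.
\qedhere
\]
\end{proof}

\section{When the normalization can be dropped}

This section is not used above.
It shows that Corollary \ref{scaled} misses no nontrivial case of \eqref{claim}.

First, if $r$ is monotone, $q\in P_n$, and $A:\R^m\to\R^n$ is a linear map of
operator norm $\|A\|\leq1$, then
\begin{equation}\label{contr}
r(q\circ A)\leq r(q).
\end{equation}
This follows from the dilation of Halmos \cite{H}.
The isometry $x\mapsto(Ax,(I-A^{\sf T}A)^{1/2}x)$ extends to an orthogonal
transformation $\varphi$ of $\R^{n+m}$, and $q\circ A$ arises from $q\circ\varphi$ by
substituting 0 for all variables beyond $x_m$.
In particular, if $d\geq1$, then $r(tq)$ is nondecreasing in $t\geq0$.
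So Corollary \ref{scaled} gives \eqref{claim} on each bounded subset of $P$, for
each monotone $r$.
For the whole of $P$ we have:

\begin{theorem}\label{exact}
Let $d\geq1$ and let $r:P\to\N$ be monotone.
Then \eqref{claim} holds if and only if $r(0)=0$ or $r$ is bounded on each ray.
\end{theorem}

\begin{proof}
If $r(0)=0$, then $q=0$ trivially works, as $\|.\|_{(0)}=0$.
If $r$ is bounded on each ray, apply Corollary \ref{scaled}.

Conversely, suppose that \eqref{claim} holds and $r(0)\geq1$.
Then $r\geq1$ throughout.
Let $h\in P_m$ with $m\geq1$.
For each monomial $\mu$ of degree $d-1$ in $x_1,\ldots,x_m$ take a new variable
$y_{\mu}$, these being $x_{m+1},\ldots,x_n$, and let $g:=\sum_{\mu}y_{\mu}\mu\in P_n$.
For a tuple $\ell=(\ell_{\mu})$ of linear forms on $\R^m$, let
$A_{\ell}x:=(x,\ell(x))\in\R^n$.
The map $\ell\mapsto g\circ A_{\ell}=\sum_{\mu}\ell_{\mu}\mu$ is linear and onto $P_m$.
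So the implicit function theorem applies to the equation $g'\circ A_{\ell}=h$ near
$g'=g$.
It gives $\varepsilon,c>0$ such that each $g'\in P_n$ with
$\|g-g'\|\op\leq\varepsilon\|g\|$ satisfies $g'\circ A=h$ for some linear $A$ with
$\|A\|\leq c$.

Take $k$ from \eqref{claim} for this $\varepsilon$.
For each $t>0$ there is a $q$ with $r(q)\leq k$ and
$\|tg-q\|\op\leq\varepsilon t\|g\|$.
Both inequalities are preserved if we substitute 0 for the variables beyond $x_n$, so
we can assume $q\in P_n$.
With $A$ as above for $g':=q/t$, we get $q\circ(A/c)=tc^{-d}h$.
By \eqref{contr}, $r(tc^{-d}h)\leq k$.
So $r$ is bounded on the ray through $h$.
\end{proof}

\end{document}
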